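# When Is MMD Minimization Inclusive KL Inference? Lyapunov Kernels, the Coulomb Threshold, and Particle Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernelizing the force in the Wasserstein gradient flow of the inclusive Kullback–Leibler (KL) divergence produces the gradient flow of the maximum mean discrepancy (MMD). We ask whether this flow still minimizes the inclusive KL. The inclusive KL is a Lyapunov functional exactly when the centered kernel is subharmonic off the diagonal for the Langevin generator of the target. In dimension at least two, this excludes every bounded strictly positive-definite kernel. For the kernels $(-\Delta)^{-s}$, $s\ge1$, and every smooth positive target on the torus, we find a sharp threshold. The inclusive KL decays exponentially when $s=1$, and it can grow from arbitrarily small to arbitrarily large values when $s>1$. It can even tend to infinity while the flow converges to the target. More generally, particle transport can converge in the $p$-relative entropy from every density of finite entropy if and only if $0<p\le1$. Any positive amount of birth–death restores convergence in inclusive KL.

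## 1. Introduction

Inclusive KL inference approximates a target distribution $\pi$ by solving
$$\min_{\mu}\ \mathrm D_{\rm KL}(\pi|\mu).$$
The objective is valued for mode covering: it is large when $\mu$ neglects a region to which $\pi$ gives mass. Zhu [13] studies its Wasserstein gradient flow, whose force $1-\mathrm d\pi/\mathrm d\mu$ cannot be evaluated from samples. He observes that smoothing this force with a kernel $K$ gives exactly the MMD flow of Arbel et al. [1],
$$\dot\mu=\operatorname{div}(\mu\nabla\psi_\mu),\qquad \psi_\mu=\int K(\cdot,y)\,\mathrm d(\mu-\pi)(y).\tag{MMD-WGF}$$
He therefore interprets MMD minimization as inclusive KL inference with an approximate gradient. The same principle leads him to a local-estimator flow and to a kernelized Wasserstein–Fisher–Rao flow.

This correspondence relates the equations. It leaves open what happens to the objective. *Do the kernelized flows decrease the inclusive KL, or at least keep it small and send it to zero?* Existing convergence theory [3, 5, 9] does not decide this. Convergence in MMD gives no control of the inclusive KL, and the stronger estimates require bounds on the initial density that the inclusive KL does not provide.

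**Overview of main results.** We first characterize the integrable kernels for which the inclusive KL decreases along (MMD-WGF) (Theorem 3.1). For these kernels every $\varphi$-divergence decreases. In dimension $d\ge2$, they cannot be less singular than the Coulomb kernel (Corollary 3.2).

We then turn to stability. For the Coulomb kernel and any smooth positive target,
$$\mathrm D_{\rm KL}(\pi|\mu_t)\le Ce^{-ct}\,\mathrm D_{\rm KL}(\pi|\mu_0),$$
with constants depending only on the target. For every smoother Riesz kernel, no bound on $\sup_t\mathrm D_{\rm KL}(\pi|\mu_t)$ in terms of its initial value exists (Theorem 4.1). For the Gaussian kernel, contaminating the target with an arbitrarily light atom sends the inclusive KL to infinity (Theorem 4.2). Divergence also occurs along solutions that converge in MMD and stay close to the target in exclusive KL (Theorem 4.3).

Changing the gradient estimator does not remove the obstruction. Every deterministic transport scheme that depends continuously on its initial measure fails to converge in inclusive KL from generic data (Theorem 5.2). This includes the local-estimator flow. By contrast, the kernelized Wasserstein–Fisher–Rao flow converges from every initial measure, at the rate of its birth–death term (Proposition 6.1).

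All proofs are in Appendix A.

## 2. Preliminaries

**Notation.** We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ unless stated otherwise, and $|z|$ is the distance to the origin. The space $\mathcal P$ of probability measures carries the weak topology. We identify measures with their densities, and call $\mu\in\mathcal P$ *regular* if its density is smooth and positive. The target $\pi$ is always regular. We write
$$u=\frac{\mathrm d\mu}{\mathrm d\pi},\qquad Lf=\Delta f+\nabla\log\pi\cdot\nabla f,\qquad \psi_t=\psi_{\mu_t}.$$
The operator $L$ is symmetric in $L^2(\pi)$. Positive constants $c,C$ may change from line to line.

**Divergences.** For convex $\varphi$, set $\mathrm D_\varphi(\mu|\pi)=\int\varphi(u)\,\mathrm d\pi$. The $p$-relative entropy $\mathrm D_p$ has the generator $\varphi_p$ determined by $\varphi_p''(\xi)=\xi^{p-2}$ and $\varphi_p(1)=\varphi_p'(1)=0$. The exclusive KL is $\mathrm D_1$. The inclusive KL is $\mathrm D_0$, with $\varphi_0(\xi)=\xi-1-\log\xi$. For general $\mu\in\mathcal P$, $\mathrm D_{\rm KL}(\pi|\mu)$ is the usual relative entropy, which is weakly lower semicontinuous.

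**Kernels.** A *$C^2$ kernel* is $K(x,y)=k(x-y)$ with $k\in C^2$ even and $\hat k(n)>0$ for $n\ne0$. The periodized Gaussian is an example.

The *Riesz kernel* $k_s$ is the mean-zero solution of $(-\Delta)^sk_s=\delta_0-1$, and $k_1$ is the Coulomb kernel. We use the following standard properties. Each $k_s$ is bounded below and smooth away from the origin, and $|\nabla k_1(z)|\le C|z|^{1-d}$. For $s>d/2+1$, $k_s$ is a $C^2$ kernel. For $1<s\le d/2+1$,
$$-\Delta k_s(z)\ge c\,\omega(|z|)-C,\qquad |\nabla k_s(z)|\le C|z|\,\omega(|z|),\tag{2.1}$$
where $\omega(r)=r^{2s-2-d}$, except that $\omega(r)=\log(e+1/r)$ when $s=d/2+1$.

For $C^2$ kernels and for $s>1$, we have $k\in W^{2,q'}$ for all large finite $q$, where $q'$ is the conjugate exponent. Below, $q\ge2$ denotes any such sufficiently large exponent.

**Solutions.** For a $C^2$ kernel, (MMD-WGF) has a unique global solution for every $\mu_0\in\mathcal P$, and it depends continuously on $\mu_0$ [6].

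For Riesz kernels we use [5, Proposition 1.1 and Theorem 1.2]. There is a unique maximal solution for bounded data when $s=1$, and for $L^q$ data when $s>1$. It preserves smoothness. It is global if $s=1$ or $s\ge d/2+1$, and otherwise continues as long as its $L^{d/(2s-2)}$ norm is bounded.

For $C^2$ kernels and for $s>1$, the function $\Delta k$ is bounded above. Hence the flow compresses volume by a factor at most $e^{Ct}$, with $C$ independent of $\mu_0$. In particular $\|\mu_t\|_{L^q}\le e^{Ct}\|\mu_0\|_{L^q}$, and solutions are global. In all cases,
$$\frac{\mathrm d}{\mathrm dt}\,\frac12\mathrm{MMD}^2(\mu_t,\pi)=-\int|\nabla\psi_t|^2\,\mathrm d\mu_t,\qquad \mathrm{MMD}^2(\mu,\pi):=\int\psi_\mu\,\mathrm d(\mu-\pi).\tag{2.2}$$

**Pulling back the target.** Suppose $\mu_t=(X_t)_\#\mu_0$, where $X_t$ is a $C^1$ diffeomorphism. Define
$$J_t=\frac{\pi(X_t)\,|\det\nabla X_t|}{\pi},\qquad\text{so that}\qquad \pi(X_t(B))=\int_BJ_t\,\mathrm d\pi .$$
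Then $u_t(X_t)=u_0/J_t$, and therefore
$$\mathrm D_\varphi(\mu_t|\pi)=\int J_t\,\varphi(u_0/J_t)\,\mathrm d\pi,\qquad \|\mu_t-\pi\|_{L^1}=\int|u_0-J_t|\,\mathrm d\pi.\tag{2.3}$$
For the flow map of (MMD-WGF), Liouville's formula reads
$$\partial_t\log J_t=-(L\psi_t)(X_t).\tag{2.4}$$

## 3. Force-kernelization: the inclusive KL as a Lyapunov functional

Let $K$ be any symmetric integrable kernel. Given a smooth convex $\varphi$ on $(0,\infty)$, choose $P$ with $P'(\xi)=\xi\varphi''(\xi)$. Two integrations by parts show that the derivative of $\mathrm D_\varphi(\cdot|\pi)$ along (MMD-WGF), at a regular $\mu$, is
$$\mathcal R_\varphi(\mu)=\int\psi_\mu\,L[P(u)]\,\mathrm d\pi .$$
For the inclusive KL, $P=\log$.

Introduce the centered kernel $\bar K(x,y)=K(x,y)-\int K(x,z)\,\mathrm d\pi(z)$. Let $\mathcal N=(L_x\bar K)\,\pi\otimes\pi$, understood as the distribution
$$\langle\mathcal N,F\rangle=\iint\bar K(x,y)\,L_xF(x,y)\,\mathrm d\pi(x)\,\mathrm d\pi(y).$$

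**Theorem 3.1 (Lyapunov kernels).** *The following are equivalent.*

1. *$\mathcal R_{\varphi_0}(\mu)\le0$ for every regular $\mu$.*
2. *$\mathcal N$ is a nonnegative measure on $\{x\ne y\}$.*
3. *$\mathcal R_\varphi(\mu)\le0$ for every regular $\mu$ and every smooth convex $\varphi$.*

*In that case,*
$$\mathcal R_{\varphi_0}(\mu)=-\iint_{x\neq y}\Big(u(y)\log\frac{u(y)}{u(x)}-u(y)+u(x)\Big)\,\mathrm d\mathcal N(x,y).\tag{3.1}$$

Let $\Gamma(r)=\log(1/r)$ for $d=2$ and $\Gamma(r)=r^{2-d}$ for $d\ge3$.

**Corollary 3.2 (A Coulomb singularity is necessary).** *Let $d\ge2$, and let $K$ be strictly positive definite on smooth signed densities of zero mass. Suppose $|K(x,y)|\le\gamma(|x-y|)$, where $\gamma$ is nonincreasing and $\gamma(r)=o(\Gamma(r))$ as $r\to0$. Then, for every target, there is a regular $\mu$ with $\mathcal R_{\varphi_0}(\mu)>0$.*

This covers all bounded, integrally strictly positive-definite kernels, which form the standing class in [13].

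Lyapunov kernels do exist for every target. The Green kernel of $-L$, used for sampling by Chewi et al. [4], has $\mathcal N=\pi\otimes\pi$ off the diagonal. For this kernel, (2.4) becomes $\partial_tJ_t=u_0-J_t$, so along smooth solutions
$$(X_t^{-1})_\#\pi=e^{-t}\pi+(1-e^{-t})\mu_0 .$$
Thus the pulled-back target follows the Fisher–Rao segment of [13, Section 4], with its endpoints exchanged.

For a uniform target and $K(x,y)=k(x-y)$, condition 2 says that $\Delta k\ge0$ away from the origin. The kernel $k_s$ satisfies this exactly when $s\le1$. Indeed, for $s<1$ the function $\Delta k_s$ is the jump kernel of a fractional Laplacian, while for $s>1$ it equals $-k_{s-1}$, which has mean zero.

## 4. Stability of the MMD flow: the Coulomb threshold

A flow could fail to be monotone and still keep the inclusive KL under control. Among Riesz kernels with $s\ge1$, only the Coulomb kernel keeps it under control.

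**Theorem 4.1 (Sharp threshold).** *Let $\pi$ be any regular target, and consider (MMD-WGF) with the kernel $k_s$.*

*(a) If $s=1$, there is $C$ depending only on $\pi$ such that every regular $\mu_0$ satisfies*
$$\mathrm D_{\rm KL}(\pi|\mu_t)\le Ce^{-\kappa t/4}\,\mathrm D_{\rm KL}(\pi|\mu_0)\quad\text{for all }t\ge0,\qquad\kappa:=\min\pi .$$

*(b) If $s>1$, then for all $\varepsilon,M>0$ there are a regular $\mu_0$ and a time $t$ with*
$$\mathrm D_{\rm KL}(\pi|\mu_0)<\varepsilon,\qquad \mathrm D_{\rm KL}(\pi|\mu_t)>M .$$
*If $s\le d/2+1$, the time $t\in(0,1]$ can be prescribed.*

The energy-distance kernel has the singularity of $k_{(d+1)/2}$. This exponent is on the stable side only for $d=1$.

For smooth kernels, the instability has a simple source.

**Theorem 4.2 (Divergence from a contaminated target).** *Let $K$ be a $C^2$ kernel on $\mathbb T^d$. Alternatively, let $K$ be a Gaussian kernel on $\mathbb R^d$ and $\pi$ a smooth positive probability density there.*

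*(a) Every solution satisfies $\mathrm{MMD}(\mu_t,\pi)\to0$ or $\mathrm D_{\rm KL}(\pi|\mu_t)\to\infty$.*

*(b) If $\mu_0$ has an atom, then $\mathrm D_{\rm KL}(\pi|\mu_t)\to\infty$. If the kernel is also real-analytic, then $\sup_A|\mu_t(A)-\pi(A)|\to1$.*

*(c) Let $0<\varepsilon<1$ and $\mu_0^\sigma=(1-\varepsilon)\pi+\varepsilon N(x_0,\sigma^2I)$, with the Gaussian periodized on the torus. Then*
$$\mathrm D_{\rm KL}(\pi|\mu^\sigma_0)\le-\log(1-\varepsilon),\qquad \lim_{t\to\infty}\liminf_{\sigma\to0}\mathrm D_{\rm KL}(\pi|\mu_t^\sigma)=\infty .$$

In part (b) the flow does not reach the target. The next result shows that the inclusive KL can diverge even when it does.

**Theorem 4.3 (Convergence with diverging inclusive KL).** *Let $\pi$ be uniform, and let $K$ be a $C^2$ kernel or a Riesz kernel with $s>1$. For every $\varepsilon>0$ and every large finite $q$, there is $\mu_0$ with $\|u_0-1\|_{L^q}+\mathrm D_{\rm KL}(\pi|\mu_0)<\varepsilon$ such that*
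$$\mathrm{MMD}^2(\mu_t,\pi)\le\varepsilon/t,\qquad \mathrm D_{\rm KL}(\mu_t|\pi)\le\varepsilon\qquad\text{for all }t>0,$$
*and yet $\lim_{t\to\infty}\mathrm D_{\rm KL}(\pi|\mu_t)=\infty$.*

The construction places deep, finely spaced holes inside small regions of excess density. The holes initially cost little, because these regions have little target mass. To approach the target, the flow must expand the regions, and it does so before the kernel resolves the holes.

## 5. Local-estimator flows and general particle transport

The same mechanism applies beyond the MMD.

**Definition 5.1.** A *particle transport scheme* for $\pi$ is a continuous map $(t,\mu_0)\mapsto X_t[\mu_0]$ from $[0,\infty)\times\mathcal P$ to the $C^1$ diffeomorphisms of $\mathbb T^d$, with the $C^1$ topology, such that $X_0=\mathrm{id}$. Its output is $\mu_t=(X_t[\mu_0])_\#\mu_0$.

Continuity ensures that a large sample from $\mu_0$ produces nearly the same map as $\mu_0$ itself. A scheme may use complete knowledge of $\pi$.

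By Dobrushin's argument [6], every velocity field $\mu\mapsto v[\mu]$ that is Lipschitz from $(\mathcal P,W_1)$ to $C^2$ generates such a scheme. Examples are the MMD flow and Stein variational gradient descent with smooth kernels.

The local-estimator flow of [13, Section 7] is another example. With a Gaussian window $K_h$ and periodically extended measures, its population velocity is
$$v[\mu](x)=V_\mu(x)^{-1}\int_{\mathbb R^d}K_h(y-x)\,(y-m_\mu(x))\,\mathrm d\pi(y).$$
Here $m_\mu(x)$ is the barycenter of $K_h(\cdot-x)\mu$, and $V_\mu(x)$ is the unnormalized second-moment matrix of this measure about its barycenter. The support of a periodic measure contains a translate of $\mathbb Z^d$, so $V_\mu(x)$ is positive definite, uniformly by compactness. Thus $v[\mu]$ is a smooth function of finitely many convolutions of $\mu$ with smooth periodic functions, and it has the required Lipschitz property. Continuous positive bandwidth schedules are covered in the same way.

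Let $\mathcal X_p$ be the set of probability densities $u$ relative to $\pi$ with $\varphi_p(u)\in L^1(\pi)$. We give it the complete metric
$$\|u-u'\|_{L^1(\pi)}+\|\varphi_p(u)-\varphi_p(u')\|_{L^1(\pi)}.$$

**Theorem 5.2 (Entropies that particle transport can minimize).**

*(a) Let $p\le0$ or $p>1$. For every scheme, there is a residual set of $u_0\in\mathcal X_p$ for which*
$$\limsup_{t\to\infty}\mathrm D_p(\mu_t|\pi)=\infty\qquad\text{or}\qquad\inf_{t\ge0}\|\mu_t-\pi\|_{L^1}>0 .$$
*In particular, $\mathrm D_p(\mu_t|\pi)$ does not tend to zero.*

*(b) For every scheme and all $\varepsilon,M>0$, there is a regular $\mu_0$ with $\mathrm D_{\rm KL}(\pi|\mu_0)<\varepsilon$ such that $\sup_t\mathrm D_{\rm KL}(\pi|\mu_t)>M$ or $\inf_t\|\mu_t-\pi\|_{L^1}>0$.*

*(c) There is a scheme for which $\mathrm D_p(\mu_t|\pi)\to0$ for all $0<p\le1$ and all $u_0\in\mathcal X_p$.*

The two KL divergences are therefore the endpoints of the attainable range. The exclusive endpoint is attained, and the inclusive one is not.

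## 6. Unbalanced transport: birth–death restores convergence

Force-kernelizing the transport part of the Wasserstein–Fisher–Rao flow gives the interaction-force transport flow [7], [13, Section 5]:
$$\dot\mu=\alpha\operatorname{div}(\mu\nabla\psi_\mu)-\beta(\mu-\pi).\tag{6.1}$$
Its MMD is known to decay exponentially [7]. The inclusive KL does too, even when its initial value is infinite.

**Proposition 6.1.** *Let $K$ be a $C^2$ kernel with $k\in C^4$, and let $\alpha\ge0$ and $\beta>0$. There is $C$ such that, for every $\mu_0\in\mathcal P$ and $t>0$,*
$$\mathrm D_{\rm KL}(\pi|\mu_t)\le-\log(1-e^{-\beta t})+C(1+t)^2e^{-2\beta t}.$$
*If $\mu_0$ is singular with respect to $\pi$, then $\mathrm D_{\rm KL}(\pi|\mu_t)\ge-\log(1-e^{-\beta t})$.*

The worst-case error is thus $(1+o(1))e^{-\beta t}$, whatever the transport strength $\alpha$.

## 7. Further related works and discussions

Boufadène and Vialard [3] and Chizat, Colombo, Colombo and Fernández-Real [5] prove exponential convergence of the Coulomb flow. The latter work also obtains energy decay without a lower bound on $\mu_0$, and uniform convergence with one. Theorem 4.1(a) controls the inclusive KL by its own initial value, with constants independent of all pointwise bounds on $\mu_0$. The $1/t$ density bound in its proof is classical; see [8].

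For $s>1$, local convergence is proved in [5] for data that are bounded below and bounded in a high Sobolev norm. Theorems 4.1(b) and 4.3 show that stability is lost when the neighborhood is measured by the inclusive KL instead. Rosenzweig, Slepčev and Wang [11] give a different negative result: energy kernels on $\mathbb R^d$ admit no uniform decay modulus in MMD.

Lin and Rigollet [9] use an entropy inequality to obtain MMD decay for uniform targets. The first step in the proof of Theorem 4.3 is an elementary case of that result. The implication $2\Rightarrow3$ in Theorem 3.1 is the usual convexity argument for jump processes, familiar from nonlocal porous medium equations [2]. The new part is the converse. A persistent atom is also used as an obstruction to transport in [12], for a mixture likelihood. Theorem 5.2(a) follows the pattern of the Banach–Steinhaus theorem, and part (c) uses Moser's construction [10].

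Our negative results concern worst-case or generic data. They do not assert divergence from a single fixed regular initialization. The scheme in Theorem 5.2(c) establishes sharpness and is not proposed as an efficient algorithm.

## Appendix A. Derivations and proofs

### Proof of Theorem 3.1

Write $(f\otimes g)(x,y)=f(x)g(y)$. The distribution $\mathcal N$ annihilates functions of $x$ alone and functions of $y$ alone. Moreover,
$$\mathcal R_\varphi(\mu)=\langle\mathcal N,P(u)\otimes u\rangle,\qquad |\langle\mathcal N,f\otimes g\rangle|\le C\|Lf\|_\infty\|g\|_\infty .$$

*$1\Rightarrow2$.* By scaling, $\langle\mathcal N,\log u\otimes u\rangle\le0$ for every smooth positive $u$, normalized or not. Let $f,g\ge0$ be smooth with disjoint supports, and take
$$u=(g+\delta)e^{-nf}=g+\delta e^{-nf}.$$
Since $\log u=\log(g+\delta)-nf$ and $|u-g|\le\delta$,
$$\langle\mathcal N,f\otimes g\rangle+C\delta\|Lf\|_\infty\ \ge\ \langle\mathcal N,f\otimes u\rangle\ \ge\ \frac1n\langle\mathcal N,\log(g+\delta)\otimes u\rangle .$$
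Letting $n\to\infty$ and then $\delta\to0$ gives $\langle\mathcal N,f\otimes g\rangle\ge0$.

Now let $F\ge0$ be smooth and supported away from the diagonal. Its convolution with a narrow product mollifier is a nonnegative superposition of such products $f\otimes g$. These convolutions converge to $F$ in $C^2$, so $\langle\mathcal N,F\rangle\ge0$.

*$2\Rightarrow3$.* Choose $\Psi$ with $\Psi'=P$. It is convex, so
$$F(x,y)=\Psi(u(y))-\Psi(u(x))-P(u(x))\,(u(y)-u(x))\ge0 .$$
The only term involving both variables is $-P(u)\otimes u$. Hence $\langle\mathcal N,F\rangle=-\mathcal R_\varphi(\mu)$.

Let $F_r=F\chi(|x-y|/r)$, where $\chi$ is smooth and nondecreasing, vanishes on $[0,1]$, and equals $1$ on $[2,\infty)$. We have $|F|\le C|x-y|^2$ and $|\nabla_xF|\le C|x-y|$. Therefore $L_xF_r$ is uniformly bounded and converges almost everywhere to $L_xF$ as $r\to0$. Dominated and monotone convergence give
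$$\mathcal R_\varphi(\mu)=-\iint_{x\ne y}F\,\mathrm d\mathcal N\le0.\tag{A.1}$$
The choice $\Psi(\xi)=\xi\log\xi-\xi$ gives (3.1). The implication $3\Rightarrow1$ is immediate. ∎

### Proof of Corollary 3.2

Suppose condition 1 holds. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For large $n$, put $\chi_n(z)=\chi(\Gamma(|z|)/n)$. These smooth functions vanish near the origin and increase to $1$ elsewhere.

The function $\Gamma(|z|)$ is harmonic in a punctured ball, has integrable gradient, and satisfies $\int_{\{n<\Gamma<2n\}}|\nabla\Gamma|^2=c_dn$. Thus
$$\|\Delta\chi_n\|_{L^1}+\|\nabla\chi_n\|_{L^1}\le C/n .$$
Where these derivatives of $\chi_n(x-y)$ are nonzero, $|\bar K|=o(n)$ uniformly. So $\langle\mathcal N,\chi_n(x-y)\rangle\to0$, and the nonnegative measure $\mathcal N$ vanishes off the diagonal. By (A.1), $\mathcal R_{\varphi_1}\equiv0$.

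On the other hand, take $u=1+\delta f$, where $Lf=-\lambda f$, $\lambda>0$, and $\delta>0$ is small. Then $\mathcal R_{\varphi_1}(\mu)=-\lambda\,\mathrm{MMD}^2(\mu,\pi)<0$, a contradiction. ∎

### Proof of Theorem 4.1(a)

All constants depend only on $\pi$. Put
$$F=\mathrm D_{\rm KL}(\pi|\mu),\qquad E=\tfrac12\|\nabla\psi_\mu\|_{L^2}^2=\tfrac12\mathrm{MMD}^2(\mu,\pi),\qquad b=\|\nabla\psi_\mu\|_\infty .$$

*Step 1: bounds on the velocity.* Since $-\Delta\psi_t=\mu_t-\pi$, the density satisfies $\dot\mu=\mu(\pi-\mu)$ along trajectories. It stays positive, and comparison gives $\|\mu_t\|_\infty\le\max\pi+1/t$. Splitting the convolution with $\nabla k_1$ at radius $\|\mu_t\|_\infty^{-1/d}$ yields
$$b(t)\le C(1+t^{-1+1/d}).\tag{A.2}$$

We claim that $b(t)\to0$ uniformly in $\mu_0$. For $t\ge1$, the solution lies in the compact set $\mathcal C=\{\mu\in\mathcal P:\mu\le\max\pi+1\}$. On $\mathcal C$, the map $\mu\mapsto\nabla\psi_\mu$ is continuous in the uniform norm, because $\nabla k_1\in L^1$. Hence $E$, $b$ and $G=\int|\nabla\psi_\mu|^2\,\mathrm d\mu$ are continuous there.

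Each of them vanishes only at $\pi$. To see this for $G$, note that $\psi_\mu\in H^2$, so $\Delta\psi_\mu=0$ almost everywhere on $\{\nabla\psi_\mu=0\}$. If $G=0$, then $\mu=\pi$ almost everywhere on $\{\mu>0\}$. Thus $\mu\le\pi$, and so $\mu=\pi$.

Given $\delta>0$, compactness provides $e_0,g_0>0$ such that $E\le e_0$ implies $b\le\delta$, and $E\ge e_0$ implies $G\ge g_0$. Since $\dot E=-G$, we have $b(t)\le\delta$ for $t\ge T:=1+g_0^{-1}\max_{\mathcal C}E$.

*Step 2: finite times.* We have $\dot F=\int L\psi_t\,\log u\,\mathrm d\pi$ and $L\psi_t=-\pi(u-1)+\nabla\log\pi\cdot\nabla\psi_t$. The function $(u-1)\log u$ is nonnegative, and its integral against $\pi$ is at least $F$. Therefore
$$\dot F\le-\kappa F+C\int|\nabla\psi_t|\,|\log u|\,\mathrm d\pi.\tag{A.3}$$
Let $U=\{1/2\le u\le2\}$. Then
$$|\log u|^2+|u-1|^2\le C\varphi_0(u)\ \text{ on }U,\qquad 1+|\log u|+|u-1|\le C\varphi_0(u)\ \text{ on }U^c .$$
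The part of the integral in (A.3) over $U^c$ is at most $CbF$.

For the part over $U$, split $\mu-\pi$ into its restrictions to $U$ and $U^c$. By Young's inequality, the corresponding pieces of $\nabla\psi_t$ have $L^2$ norm at most $C\sqrt F$ and $L^1$ norm at most $CF$, respectively. The integral over $U$ is thus at most $CF$.

Hence $\dot F\le C(1+b)F$. The bound (A.2) is integrable at zero, so $F(t)\le C_TF(0)$ on $[0,T]$.

*Step 3: large times.* The integral over $U$ is also at most $C\sqrt{EF}$. Consequently
$$\dot F\le-\tfrac\kappa2F+CbF+C_1E .$$
Since $\pi(u<1/2)\le CF$, we also have
$$\dot E=-\int|\nabla\psi_t|^2u\,\mathrm d\pi\le-\kappa E+Cb^2F .$$
Put $A=2C_1/\kappa$ and choose $\delta$ small in Step 1. For $t\ge T$,
$$\frac{\mathrm d}{\mathrm dt}(F+AE)\le-\frac\kappa4(F+AE).$$
Finally, $u_T\le C$ implies $E(T)\le C\|u_T-1\|_{L^2}^2\le CF(T)$. Combining this with Step 2 proves the estimate. ∎

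### Proof of Theorem 4.2

The function $G(t)=\int|\nabla\psi_t(X_t)|^2\,\mathrm d\mu_0$ is integrable by (2.2). It is Lipschitz because $\nabla k$ is bounded and Lipschitz. Hence $G(t)\to0$.

Let $\nu$ be a vague limit of $\mu_{t_n}$, where $t_n\to\infty$. Then $\nabla\psi_{t_n}\to\nabla\psi_\nu$ locally uniformly, so $\nu$ is carried by the closed set $Z=\{\nabla\psi_\nu=0\}$. If $Z$ is the whole space, taking Fourier transforms gives $\nu=\pi$. Otherwise, choose a closed ball $B$ disjoint from $Z$. Then $\mu_{t_n}(B)\to0$, and the data processing inequality gives
$$\mathrm D_{\rm KL}(\pi|\mu_{t_n})\ge\pi(B)\log\frac1{\mu_{t_n}(B)}-\log2\longrightarrow\infty .$$
So the inclusive KL tends to infinity unless $\pi$ is a limit point. If $\pi$ is a limit point, the MMD tends to zero by monotonicity. This proves (a).

An atom of $\mu_0$ is transported with its mass unchanged. A subsequence converging to $\pi$ would be tight, so its limit would have an atom. Hence $\pi$ is not a limit point. If the kernel is analytic, each set $Z$ above is Lebesgue-null. We may then replace $B$ by compact sets disjoint from $Z$ with $\pi$-mass arbitrarily close to one. This proves (b).

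For (c), the initial bound follows from $\mu_0^\sigma\ge(1-\varepsilon)\pi$. At fixed $t$, the measures $\mu_t^\sigma$ converge weakly to the solution starting from $(1-\varepsilon)\pi+\varepsilon\delta_{x_0}$. Apply lower semicontinuity and (b). ∎

### Holes that the kernel does not resolve

Given $a>0$, choose a smooth $g:[0,1]^d\to(0,2]$ that equals $1$ near the boundary and satisfies
$$\int g=1,\qquad-\int\log g=a .$$
For example, let $b_1,b_2$ be disjointly supported translates of a bump with values in $[0,1]$ that equals $1$ on an open set. Then $g=1+\lambda(b_1-b_2)$ works for a suitable $\lambda\in(0,1)$.

Divide a cube $B\subset\mathbb T^d$ into $N^d$ equal cubes. Let $g_N$ be a rescaled copy of $g$ on each of them, and $1$ outside $B$. Then $g_N\rightharpoonup1$ and $-\log g_N\rightharpoonup a\mathbf 1_B$ weakly-$*$ in $L^\infty$.

**Lemma A.1.** *Let $K$ be a $C^2$ kernel or a Riesz kernel with $s>1$. Fix $B$, $a$, $R$, $T$ and a positive continuous function $w$ on $\bar B$. For all large $N$, the following holds. If $\|u_0\|_{L^q}\le R$ and $u_0=c\,w\,g_N$ on $B$ for some $c\in(0,2]$, then*
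$$\mathrm D_{\rm KL}(\pi|\mu_t)\ge a\,\pi(X_t(B))-1\qquad\text{for }0\le t\le T .$$

*Proof.* The norms $\|\mu_t\|_{L^q}$ are bounded uniformly over these data and times. By Hölder's inequality and continuity of translations in $L^{q'}$, the functions $\nabla\psi_t$ and $\nabla^2\psi_t$ are uniformly bounded and equicontinuous. Thus the maps $X_t$ are uniformly Lipschitz. By (2.4), the functions $J_t$ lie in a compact subset of $C(\mathbb T^d)$ that does not depend on $N$.

On $B$ we have the identity
$$J_t\varphi_0(u_0/J_t)=J_t\varphi_0(cw/J_t)+cw(g_N-1)-J_t\log g_N .$$
Since $\varphi_0\ge0$, formula (2.3) gives
$$\mathrm D_{\rm KL}(\pi|\mu_t)\ge c\int_Bw(g_N-1)\,\mathrm d\pi-\int_BJ_t\log g_N\,\mathrm d\pi .$$
Weak-$*$ convergence is uniform on compact sets of test functions. The right-hand side is therefore $a\int_BJ_t\,\mathrm d\pi+o(1)$, uniformly. ∎

### Proof of Theorem 4.1(b)

For $s>d/2+1$, apply Theorem 4.2(c). Now let $1<s\le d/2+1$. Fix $\tau\in(0,1]$ and a small $\eta>0$.

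*Step 1: the initial datum.* Let $B$ be a cube of side $\sigma$, and let $\nu\le2\sigma^{-d}$ be a smooth probability density supported in $B$. Put
$$w=1-\eta+\eta\nu/\pi,\qquad a=\eta/\pi(B),\qquad u_0=c_Nwg_N,$$
where $c_N\to1$ is the normalizing constant. The measure $\mu_0$ is regular. For each $\sigma$, take $N$ so large that Lemma A.1 applies with $T=1$ and
$$\mathrm D_{\rm KL}(\pi|\mu_0)\le-\log(1-\eta)+2\eta .$$
For large $N$ we can also write $\mu_0=\rho_0+m\nu_0$. Here $\rho_0\le4\pi$ and $\eta/2\le m\le1$, and $\nu_0$ is a probability density with $\nu_0\le8\sigma^{-d}\mathbf 1_B$.

Constants below may depend on $\eta$, but not on $\sigma$ or $N$. Set $S(t)=\int\log J_t\,\mathrm d\nu_0$. Jensen's inequality gives $e^{S(t)}\le C\pi(X_t(B))/\pi(B)$, and so
$$\mathrm D_{\rm KL}(\pi|\mu_\tau)\ge c\,e^{S(\tau)}-1 .$$
It remains to show that $S(\tau)\to\infty$ as $\sigma\to0$.

*Step 2: expansion of the cube.* Let $\rho_t$ and $\nu_t$ be the images of $\rho_0$ and $\nu_0$ under $X_t$. The compression bound gives $\|\rho_t\|_\infty\le C$ for $t\le1$. Thus, in
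$$\psi_t=m\,k_s*\nu_t+k_s*(\rho_t-\pi),$$
the second term is bounded in $C^2$. Define
$$\Omega(t)=\iint\omega(|x-y|)\,\mathrm d\nu_t(x)\,\mathrm d\nu_t(y).$$
By (2.1), $-L_x[k_s(x-y)]\ge c\,\omega(|x-y|)-C$. Hence (2.4) gives
$$\dot S\ge c\,\Omega-C.\tag{A.4}$$

Choose a smooth even function $\theta$ on the torus with $c|z|^2\le\theta(z)\le C|z|^2$, and let $Q=\iint\theta(x-y)\,\mathrm d\nu_t\,\mathrm d\nu_t$. The second term of $\psi_t$ contributes at most $CQ$ to $\dot Q$. Since $\nabla k_s$ is odd, the first term contributes
$$-m\iint\big(\nabla\theta*\nu_t(x)-\nabla\theta*\nu_t(y)\big)\cdot\nabla k_s(x-y)\,\mathrm d\nu_t\,\mathrm d\nu_t\le C\iint|x-y|^2\omega(|x-y|)\,\mathrm d\nu_t\,\mathrm d\nu_t .$$
The function $r^2$ is increasing and $\omega(r)$ is decreasing. Chebyshev's correlation inequality therefore bounds the last expression by $CQ\Omega$. We obtain $\dot Q\le C(1+\Omega)Q$.

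Let $I=\int_0^\tau\Omega\,\mathrm dt$. Then $Q(t)\le C\sigma^2e^{CI}$ on $[0,\tau]$. Markov's inequality gives $\Omega\ge\frac12\omega(C\sqrt Q)$, and hence
$$I\ge\frac\tau2\,\omega\big(C\sigma e^{CI}\big).$$
Since $\omega(0+)=\infty$, this forces $I\to\infty$ as $\sigma\to0$. By (A.4), $S(\tau)\to\infty$. ∎

### Proof of Theorem 4.3

We use data depending only on $x_1$. By uniqueness, the solution has the same property. It solves the one-dimensional equation with the kernel integrated over the other variables, which is a kernel of the same class. We may therefore assume $d=1$.

*Step 1: uniform weak convergence.* Let $H(t)=\mathrm D_{\rm KL}(\mu_t|\pi)$. By (2.3), $H(t)=H(0)-\int\log J_t\,\mathrm d\mu_0$. Let $\lambda_n$ be the eigenvalue of $-\partial_x^2$ at frequency $n$, so that $\lambda_n\ge1$ for $n\ne0$. Then (2.4) and Parseval's identity give
$$\dot H=\int\psi_t''\,\mathrm d\mu_t=-\sum_{n\ne0}\lambda_n\hat k(n)|\hat\mu_t(n)|^2\le-\mathrm{MMD}^2(\mu_t,\pi).$$
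Since the MMD is nonincreasing, $H(t)\le H(0)$ and $\mathrm{MMD}^2(\mu_t,\pi)\le H(0)/t$.

Convergence to $\pi$ in MMD implies weak convergence, and hence uniform convergence on arcs. Thus
$$\sup_{A\text{ an arc}}|\mu_t(A)-\pi(A)|\longrightarrow0,\quad\text{uniformly over }L^q\text{ data with }H(0)\le1.\tag{A.5}$$

*Step 2: the initial datum.* For small $\eta>0$ and $n\ge1$, put
$$h_n=n^3/\eta,\qquad \ell_n=\eta2^{-n}h_n^{-q},\qquad m_n=h_n\ell_n,\qquad a_n=n/m_n .$$
Choose disjoint arcs $B_n$ of length $\ell_n$. On $B_n$, set $u_0=h_ng_{N_n}$, with $g$ built for $a=a_n$. The integers $N_n$ are chosen below. Elsewhere, let $u_0$ be the constant $1-O(\eta)$ that makes the total mass one.

We have $\mu_0(B_n)=m_n$, $\sum_n\ell_nh_n^q=\eta$ and $\sum_na_n\ell_n\le2\eta$. Consequently
$$\|u_0-1\|_{L^q}^q=O(\eta),\qquad\mathrm D_{\rm KL}(\pi|\mu_0)=O(\eta),\qquad H(0)\le\|u_0-1\|_{L^q}^2 .$$
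These bounds do not depend on the $N_n$. Fix $\eta$ so that the required initial bound holds, $H(0)\le\min(\varepsilon,1)$ and $\|u_0\|_{L^q}\le2$.

*Step 3: divergence.* Choose $t_n\uparrow\infty$ such that the supremum in (A.5) is at most $m_n/2$ for $t\ge t_n$. These times do not depend on the integers $N_j$. Now choose $N_n$ by Lemma A.1, with $B=B_n$, $w=h_n$, $R=2$ and $T=t_{n+1}$.

For $t\in[t_n,t_{n+1}]$, the set $X_t(B_n)$ is an arc of $\mu_t$-mass $m_n$. Its length is therefore at least $m_n/2$. The lemma gives
$$\mathrm D_{\rm KL}(\pi|\mu_t)\ge a_nm_n/2-1=n/2-1.\qquad∎$$

### Proof of Theorem 5.2

*(a)* We use the following modification of $u\in\mathcal X_p$. Let $B_n$ be balls shrinking to a point $x$. Let $\xi_n>0$ satisfy $\xi_n\pi(B_n)\to0$ and $\varphi_p(\xi_n)\pi(B_n)\to\eta\ge0$. Define $u^n=\xi_n$ on $B_n$ and $u^n=c_nu$ elsewhere, where $c_n\to1$ normalizes the mass.

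For $c$ in a compact subset of $(0,\infty)$, we have $\varphi_p(c\xi)\le C(1+\varphi_p(\xi))$. By dominated convergence, $u^n\to u$ in $L^1$, and the $\mathcal X_p$-distance from $u^n$ to $u$ tends to $\eta$.

Taking $\xi_n$ constant shows that the open sets $\{\pi(u>j)>0\}$ and $\{\pi(u<1/j)>0\}$ are dense for each $j\in\mathbb N$. The sets
$$\mathcal F_M=\Big\{u_0\in\mathcal X_p:\ \sup_t\mathrm D_p(\mu_t|\pi)\le M\Big\},\qquad M\in\mathbb N,$$
are closed, by (2.3), continuity of the scheme and Fatou's lemma. Their boundaries are nowhere dense. Hence there is a residual set of $u$ that satisfy $\operatorname{ess\,sup}u=\infty$ and $\operatorname{ess\,inf}u=0$, and lie in no $\partial\mathcal F_M$. Fix such a $u$.

Suppose $u$ lies in no $\mathcal F_M$. On bounded time intervals $\log J_t$ is bounded, and so is the entropy. Its limit superior is therefore infinite.

Otherwise, some $\mathcal F_M$ contains a ball of radius $2\eta>0$ around $u$. Fix $x$ and $t$, and choose $\xi_n$ with $\varphi_p(\xi_n)\pi(B_n)=\eta$. Take $\xi_n\to0$ if $p\le0$, and $\xi_n\to\infty$ if $p>1$. In both cases $\xi_n\pi(B_n)\to0$, and
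$$\frac{J\varphi_p(\xi_n/J)}{\varphi_p(\xi_n)}\longrightarrow J^{1-p}\quad\text{locally uniformly in }J>0 .$$
For large $n$ we have $u^n\in\mathcal F_M$. The associated Jacobians $J^n_t$ converge uniformly to $J_t$. Restricting (2.3) to $B_n$ gives
$$\eta\,J_t(x)^{1-p}\le M .$$
This holds for all $x$ and $t$. If $p\le0$, then $J_t\le C$, so $\|\mu_t-\pi\|_{L^1}\ge\int(u-C)_+\,\mathrm d\pi>0$. If $p>1$, then $J_t\ge c$, so $\|\mu_t-\pi\|_{L^1}\ge\int(c-u)_+\,\mathrm d\pi>0$.

Finally, $\mathrm D_p(\mu_t|\pi)\to0$ would imply $u_t\to1$ in measure, and hence in $L^1$. Both alternatives exclude it.

*(b)* Suppose $\sup_t\mathrm D_{\rm KL}(\pi|\mu_t)\le M$ for all regular data with initial value below $\varepsilon$. Choose a regular $\mu_0$ with $\mathrm D_{\rm KL}(\pi|\mu_0)<\varepsilon/2$ and $\max u_0>2M/\varepsilon$. A mixture of $\pi$ with a light, narrow bump has these properties.

Let $r_n$ be smooth probability densities relative to $\pi$ whose supports shrink to $x$. Put $u_0^n=c_nu_0e^{-\varepsilon r_n/2}$, where $c_n\to1$ normalizes the mass. These data are regular and converge to $u_0$ in $L^1$. By (2.3), for every $t\ge0$,
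$$\mathrm D_{\rm KL}(\pi|\mu_t^n)=\int J_t^n\log\frac{J^n_t}{u_0^n}\,\mathrm d\pi\longrightarrow\mathrm D_{\rm KL}(\pi|\mu_t)+\frac\varepsilon2J_t(x).$$
At $t=0$ the limit is below $\varepsilon$, so the assumption applies to $u_0^n$ for large $n$. It follows that $J_t\le2M/\varepsilon$ everywhere and for all $t$. By (2.3), $\inf_t\|\mu_t-\pi\|_{L^1}>0$.

*(c)* Let $P_\tau=e^{\tau L}$. For $\mu_0\in\mathcal P$ and $\tau>0$, let $P_\tau\mu_0$ be the smooth positive density, relative to $\pi$, of the diffused measure. Put
$$\rho_t=1-\min(t,1)+\min(t,1)\,P_{1/(1+t)}\mu_0 .$$
Solve $L\zeta=\rho_t-1$. Let $X_t[\mu_0]$ be the time-one map of the vector field
$$\frac{\nabla\zeta}{(1-r)\rho_t+r},\qquad 0\le r\le1 .$$
The measures $((1-r)\rho_t+r)\pi$ solve its continuity equation. So $X_t$ sends $\rho_t\pi$ to $\pi$, which means $J_t=\rho_t$. The function $\rho_t$ depends continuously on $(t,\mu_0)$ in every $C^j$ norm, and $\rho_0=1$. Hence this defines a scheme.

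For $t\ge1$ we have $J_t=P_\tau u_0$ with $\tau=1/(1+t)$, so $J_t\to u_0$ in $L^1(\pi)$. For $0<p<1$, Hölder's inequality gives
$$\mathrm D_p(\mu_t|\pi)=\frac{1-\int u_0^pJ_t^{1-p}\,\mathrm d\pi}{p(1-p)}\le\frac{\|J_t-u_0\|_{L^1(\pi)}^{1-p}}{p(1-p)}\longrightarrow0 .$$
For $p=1$, Jensen's inequality gives $\log P_\tau u_0\ge P_{\tau/2}\log P_{\tau/2}u_0$. By symmetry of $P_{\tau/2}$,
$$\mathrm D_1(\mu_t|\pi)\le\int u_0\log u_0\,\mathrm d\pi-\int P_{\tau/2}u_0\,\log P_{\tau/2}u_0\,\mathrm d\pi .$$
Lower semicontinuity of the entropy shows that the limit superior is at most zero. ∎

### Proof of Proposition 6.1

Along (6.1), the birth–death term adds $-\beta\,\mathrm{MMD}^2$ to the derivative of $\frac12\mathrm{MMD}^2$, and the transport term is nonpositive. Hence $\mathrm{MMD}(\mu_t,\pi)\le Ce^{-\beta t}$, uniformly in $\mu_0$. Since $k\in C^4$ and $\hat k(n)>0$ for $n\ne0$, the sum $\sum_n|n|^4\hat k(n)$ is finite. The Cauchy–Schwarz inequality then gives $\|\psi_t\|_{C^2}\le Ce^{-\beta t}$.

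Let $X_{r,t}$ be the flow of $-\alpha\nabla\psi$ from time $r$ to time $t$. By Liouville's formula, the density $f_{r,t}$ of $(X_{r,t})_\#\pi$ relative to $\pi$ satisfies $|\log f_{r,t}|\le Ce^{-\beta r}$. Duhamel's formula reads
$$\mu_t=e^{-\beta t}(X_{0,t})_\#\mu_0+(1-e^{-\beta t})\,w_t\pi,\qquad w_t=\frac{\beta}{1-e^{-\beta t}}\int_0^te^{-\beta(t-r)}f_{r,t}\,\mathrm dr .$$
The function $w_t$ is a probability density relative to $\pi$, with $w_t\ge c$ and $|w_t-1|\le C(1+t)e^{-\beta t}$. Discarding the first term of $\mu_t$ gives
$$\mathrm D_{\rm KL}(\pi|\mu_t)\le-\log(1-e^{-\beta t})+\int\varphi_0(w_t)\,\mathrm d\pi .$$
The last integral is at most $C\|w_t-1\|_\infty^2$, which proves the upper bound. If $\mu_0$ is singular, so is the discarded term, and the display is an equality. This proves the lower bound. ∎

## References

1. M. Arbel, A. Korba, A. Salim and A. Gretton, *Maximum mean discrepancy gradient flow*, NeurIPS, 2019.
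2. P. Biler, C. Imbert and G. Karch, *The nonlocal porous medium equation: Barenblatt profiles and other weak solutions*, Arch. Ration. Mech. Anal. 215 (2015).
3. S. Boufadène and F.-X. Vialard, *On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy*, arXiv:2312.00800.
4. S. Chewi, T. Le Gouic, C. Lu, T. Maunu and P. Rigollet, *SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence*, NeurIPS, 2020.
5. L. Chizat, M. Colombo, R. Colombo and X. Fernández-Real, *Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies*, arXiv:2603.01977.
6. R. L. Dobrushin, *Vlasov equations*, Funct. Anal. Appl. 13 (1979).
7. E. Gladin, P. Dvurechensky, A. Mielke and J.-J. Zhu, *Interaction-force transport gradient flows*, arXiv:2405.17075.
8. F. Lin and P. Zhang, *On the hydrodynamic limit of Ginzburg–Landau vortices*, Discrete Contin. Dyn. Syst. 6 (2000).
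9. Z. Lin and P. Rigollet, *Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies*, arXiv:2609.27008.
10. J. Moser, *On the volume elements on a manifold*, Trans. Amer. Math. Soc. 120 (1965).
11. M. Rosenzweig, D. Slepčev and L. Wang, *Wasserstein gradient flows of maximum mean discrepancy with energy kernels*, arXiv:2608.01182.
12. X. Wang, Z. Jiang, Z. Li, M. Liu, Y. Wang and J. Yang, *Convergence and global optimality of Wasserstein–Fisher–Rao descent for Gaussian mixtures*, arXiv:2611.14428.
13. J.-J. Zhu, *Inclusive KL gradient flows: Otto-Wasserstein, Fisher-Rao-Gaussian, and local-estimator dynamics*, arXiv:2411.00214.
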